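\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lse}{lse}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\title{Near-Optimal Depth at Every Width for Unrolled First-Order Solvers of Smooth Convex Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many layers an unrolled first-order network of a given width needs to solve smooth convex programs. Each of the $W$ channels of a layer evaluates the objective, the $m$ constraints and one Lagrangian gradient. The maps between layers are arbitrary, and their arithmetic is not counted. Suppose that the Lagrangian is $L$-smooth, the constraints are $G$-Lipschitz, a solution has norm at most $R$, and the constraints are scaled so that an optimal multiplier has $\ell_1$-norm at most $1/2$. In high dimension, the worst-case depth at which a randomized network brings the objective error and the largest constraint violation below $\eps$ is
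\[
\widetilde\Theta\Big(1+\sqrt{LR^2/\eps}+\min\big\{m/W,\ (GR/\eps)^{2/3}\,W^{-1/3}\big\}\Big).
\]
For deterministic networks, the same formula holds without the factor $W^{-1/3}$. Thus a single channel beats the $1/\eps$ rate of primal-dual methods even on nonlinear constraints, and, when the constraints are numerous, extra channels help polynomially only if the network is randomized. The lower bounds lose no logarithms. They hold on quadratic programs with linear constraints and apply to the graph neural networks of constrained dual unrolling, whatever their weights.
\end{abstract}

\section{Introduction}

Algorithm unrolling turns the iterations of a solver into layers and learns the maps between them, with the aim of reaching a given accuracy in few layers \cite{GL,MLE}. Hadou and Ribeiro \cite{HR} carry this idea to constrained problems with constrained dual unrolling (CDU). Their dual network updates the multipliers and calls a primal network that minimizes the Lagrangian. The layers are not tied to an analytical update. Instead, training asks that the Lagrangian gradient and the constraint violation contract from one layer to the next. The resulting guarantees describe a network for which this training succeeds, and leave open how fast a network of a given size can converge.

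The natural benchmark is the $O(1/\eps)$ iteration count of smoothing and primal-dual methods on convex programs with many smooth constraints \cite{Nes,Nem,HA}. A network has two resources that these methods do not use. Its update maps are free, and it is wide, so that one layer can probe the problem at many primal-dual pairs. How much depth can these resources save?

In this paper, we answer this question for smooth convex programs, with feasibility measured by the largest violation. We allow arbitrary maps between layers and count only evaluations of the problem, in exact real arithmetic. With the constants of the abstract, made precise in Section~\ref{sec:assume}, the optimal worst-case depths of deterministic and randomized networks of width $W$ in high dimension are, up to logarithmic factors,
\begin{align}
D_{\rm det}&=1+\sqrt{\frac{LR^2}{\eps}}+\min\Big\{\frac mW,\ \Big(\frac{GR}{\eps}\Big)^{2/3}\Big\},\label{eq:det}\\
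D_{\rm rand}&=1+\sqrt{\frac{LR^2}{\eps}}+\min\Big\{\frac mW,\ \Big(\frac{GR}{\eps}\Big)^{2/3}\frac1{W^{1/3}}\Big\}.\label{eq:rand}
\end{align}
To read these formulas, fix $L,G,R$ and ignore logarithms. One deterministic channel attains error $D^{-3/2}$ at depth $D$, in place of $D^{-1}$. More deterministic channels give nothing further until $WD$ is comparable to $m$. A randomized network with $W=D$ attains error $D^{-2}$, the optimal rate of unconstrained smooth minimization.

The main obstacle to the upper bounds is that the Jacobian of nonlinear constraints changes along the trajectory, so information about it becomes stale. We overcome this by replacing each constraint with a few radially rescaled copies. A copy whose gradient has moved far is dominated by the next copy and receives little weight. A Jacobian taken at one anchor point then remains useful until the error has dropped by a constant factor. This leaves time to read the Jacobian, sketch it, or learn it on a subspace.

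The closest work concerns bilinear problems. Karmarkar, O'Carroll and Sidford \cite{KOS} solve matrix games on a ball and a simplex, and on two simplices, with $\widetilde O(\eps^{-2/3})$ matrix-vector products. This matches the deterministic lower bound of Kornowski and Shamir \cite{KS} up to logarithms. Both results concern one product at a time, and \cite{KOS} leaves parallel depth for future work. The exponent $2/3$ also appears in \cite{CJJS}, where the functions in a maximum are queried individually. For nonlinear constraints, Zhang and Lan \cite{ZL} use $O(\eps^{-1/2})$ full Jacobians and $O(\eps^{-1})$ products with them, and Xu \cite{Xu} uses $\widetilde O(m\eps^{-1/2})$ first-order evaluations. Fomin and Gasnikov \cite{FG} obtain $\widetilde O(m+\sqrt{m\kappa})$ for saddle problems with an $m$-dimensional block and condition number $\kappa$. The $\Omega(1/\eps)$ bound of Ouyang and Xu \cite{OX} measures violations and multipliers in the Euclidean norm and is consistent with ours. To our knowledge, the $\eps^{-2/3}$ rate is new for nonlinear constraints, and the dependence on $W$ is new even for linear programs.

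Our contributions are the following.
\begin{itemize}
\item We construct anchored networks for smooth convex programs (Section~\ref{sec:method}) and prove that they attain \eqref{eq:det} and \eqref{eq:rand} up to a cubed logarithm (Section~\ref{sec:theory}).
\item We prove that, in dimension $n\ge64WD$, no network of depth $D$ improves on these depths by more than a constant factor. The hard instances are quadratic programs (QPs) with linear constraints, so the bounds cover the graph neural networks (GNNs) that \cite{HR} uses for QPs (Section~\ref{sec:qp}).
\end{itemize}

\section{Constrained-Optimization Unrolling}

\subsection{Lagrangian and Exact Penalty}
We study the problem
\begin{equation}\label{eq:problem}
P^\star=\min_{x\in\R^n} f_0(x)\quad\text{s.t.}\quad f(x)=(f_1(x),\dots,f_m(x))\le0,
\end{equation}
with $m\ge1$ and Lagrangian $\cL(x,\lambda)=f_0(x)+\lambda^\top f(x)$. A point $x$ is an \emph{$\eps$-solution} if
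\[
|f_0(x)-P^\star|\le\eps\qquad\text{and}\qquad\max_{1\le i\le m} f_i(x)\le\eps .
\]
Put $\varphi_0=f_0$ and $\varphi_i=f_0+f_i$ for $i\ge1$. Our networks minimize the exact penalty
\[
F(x)=\max_{0\le i\le m}\varphi_i(x)=f_0(x)+\|[f(x)]_+\|_\infty .
\]

\subsection{Depth and Width}
A \emph{query} at $(x,\lambda)\in\R^n\times\R^m_+$ returns $f_0(x)$, $f(x)$ and $\nabla_x\cL(x,\lambda)$. This is one forward and one backward pass through the problem. It includes the two quantities whose contraction CDU enforces.

A \emph{network of depth $D$ and width $W$} has $D$ layers, each making at most $W$ queries. The queries of a layer are measurable functions of the answers received in earlier layers. The output is a measurable function of all answers. In a \emph{randomized} network, these functions may also depend on a seed that is independent of the instance. The network knows $n$, $m$, $\eps$ and the constants $L,G,R$ of Section~\ref{sec:assume}.

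Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $H$ is the entropy, and $\cD_\varphi(u,v)=\varphi(u)-\varphi(v)-\ip{\nabla\varphi(v)}{u-v}$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. We set
\[
\ell=\log\big(2+m+(LR^2+GR)/\eps\big).
\]
For positive probability vectors $p,q$, we use
\begin{equation}\label{eq:chi}
\chi(p,q):=\sum_j\frac{(p_j-q_j)^2}{\max\{p_j,q_j\}}\le2\KL(q\|p).
\end{equation}
The inequality follows from Taylor's formula for $t\log t$.

\section{Anchored Unrolling}\label{sec:method}

The network is a cascade of blocks. A block receives an anchor $\bar x$ that is \emph{valid for} a number $\Delta$, meaning that
\[
\|\bar x\|\le2R\qquad\text{and}\qquad F(\bar x)-P^\star\le\Delta .
\]
It returns an anchor that is valid for $3\Delta/4$. We start from $\bar x=0$ and $\Delta=2GR+LR^2$, and output the anchor once $\Delta\le\eps/2$. Within a block, we write
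\[
\bar L=\max\{L,\Delta/R^2\},\qquad \bar G=2G+\sqrt{2\bar L\Delta}.
\]

\subsection{Rescaled Copies of the Constraints}
Let $t_k=1+2^{-k}$ and $s_k=2^{2^k+k-1}$, so that $s_0=1$ and $s_{k+1}=2^{2-k}s_k^2\ge4s_k$. Let $K$ be the least integer with $s_K^2\ge36\bar LR^2/\Delta$. For $0\le i\le m$ and $0\le k\le K$, define
\begin{equation}\label{eq:psi}
\psi_{ik}(u)=\frac1{s_k}\Big[\varphi_i(\bar x)-F(\bar x)+\Delta+t_k\Big(\varphi_i\big(\bar x+\tfrac{u-\bar x}{t_k}\big)-\varphi_i(\bar x)\Big)\Big].
\end{equation}
We collect these functions and the zero function in a map $\psi:\R^n\to\R^M$, with $M=(m+1)(K+1)+1$, and index its components by $j$. Its Jacobian at the anchor is $B=\nabla\psi(\bar x)$, with rows $B_j$. The anchor plays the role of the snapshot in variance reduction \cite{JZ}, and rescaling along rays is reminiscent of radial methods \cite{Ren}.

As in \cite{Nes}, we smooth the maximum. With $\tau=\Delta/(4+4\log M)$, let
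\[
\lse(v)=\tau\log\sum_je^{v_j/\tau},\qquad \sigma(v)=\nabla\lse(v),\qquad \Psi_r(u)=\lse(\psi(u)+r),
\]
where $r\in[0,\tau]^M$ is a vector of offsets. The probability vectors $\sigma(\cdot)$ act as multipliers.

A convex combination of the $\nabla\varphi_i$ at one point is a Lagrangian gradient. Hence $\psi(u)$ and $\nabla\psi(u)^\top q$ cost $K+1$ queries each, and $B^\top q$ costs one. A product $Bv$ also costs one query, to any prescribed accuracy. Indeed, $(\varphi_i(\bar x+sv)-\varphi_i(\bar x))/s$ is within $Ls\|v\|^2/2$ of $\ip{\nabla\varphi_i(\bar x)}{v}$. We say that $Bv$ is \emph{measured}.

\subsection{Iterations of a Block}
A block has a parameter $N\ge N_0:=C_0\sqrt{\bar LR^2/\tau}$, where $C_0$ is a large universal constant. Set $\eta=R^2/(N\Delta)$ and $\delta=\tau/(200N)$. The state $(x,w,a,r)$ starts at $(\bar x,0,N,\tau\mathbf 1)$. While $a<8N$, the block computes
\[
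\alpha=\frac1{a+1},\qquad y=(1-\alpha)x+\alpha w,\qquad p=\sigma(\psi(x)+r),\qquad h=(\nabla\psi(x)-B)^\top p .
\]
It then approximately minimizes a model in which the Jacobian is frozen at the anchor,
\begin{equation}\label{eq:Q}
Q(z)=\frac1\alpha\lse\big(\psi(y)+r+\alpha B(z-w)\big)+\ip hz+\frac{\|z-w\|^2}{2\eta}.
\end{equation}
Precisely, it finds an \emph{admissible step}. This is a triple $(z,q,e)$ such that $e$ is orthogonal to $x$, $w$ and $z$, and
\begin{equation}\label{eq:adm}
\begin{aligned}
q&=\sigma\big(\psi(y)+r+\alpha B(z-w)+\xi\big),&\quad \|\xi\|_\infty&\le\delta,\\
z&=w-\eta\,(B^\top q+h-e+\zeta),& \|\zeta\|&\le\delta/R,
\end{aligned}
\end{equation}
for some $\xi$ and $\zeta$. The block chooses $\gamma\in(0,1]$ and new offsets $0\le r^+\le r$. With $g=\nabla\psi(y)^\top q$, it updates
\begin{equation}\label{eq:update}
a^+=a+\gamma,\qquad x^+=\frac{ax+\gamma z}{a+\gamma},\qquad w^+=\operatorname{proj}_{\{\|\cdot\|\le R\}}(w-\gamma\eta g).
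\end{equation}
When $a\ge8N$, it returns $(x+\bar x)/2$.

\subsection{Computing the Step}
There are three modes, one for each expression inside the minima in \eqref{eq:det} and \eqref{eq:rand}. The first two use $e=0$, $\gamma=1$ and $r^+=r$.

\textbf{Full mode.} Take $N=N_0$. Read $B$ in $\lceil(m+1)/W\rceil$ layers at the start of the block, and minimize $Q$ exactly in every iteration.

\textbf{Sketch mode.} Take $N=N_0+C_1(\ell\bar GR/\Delta)^{2/3}W^{-1/3}$ and $n_s=W\lceil N\rceil$. At the start of the block, draw $S\in\R^{n\times n_s}$ with independent $\mathcal N(0,1/n_s)$ entries. Measure $Y\approx BS$ in $\lceil N\rceil$ layers, with error at most $\bar G/\sqrt{n_s}$ in each row. In each iteration, put $\beta=\alpha\eta$ and define, on the simplex,
\[
J(q)=\frac\beta2\|B^\top q+h\|^2-\ip{\psi(y)+r}{q}-\tau H(q),\qquad \Omega(q)=\beta\|Y^\top q\|^2-2\tau H(q).
\]
Minimizing $J$ is dual to minimizing $Q$. From the uniform vector $q_0$, run $\lceil C_2\ell\rceil$ steps of
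\begin{equation}\label{eq:md}
q_{t+1}=\arg\min_q\ \ip{\nabla J(q_t)}{q}+\cD_\Omega(q,q_t).
\end{equation}
Each gradient is measured with two queries. From the last iterate, set $z=w-\eta(B^\top q_t+h)$, and obtain $q$ in \eqref{eq:adm} by measuring $B(z-w)$. Here $C_1$ and $C_2$ are large universal constants. The sketch serves only as a preconditioner, as in \cite{PW}, and \eqref{eq:md} is the relative-smoothness method of \cite{LFN}.

\textbf{Subspace mode.} Take $N=N_0+(\bar GR/\tau)^{2/3}$ and $\vartheta=N\tau/(32\eta\bar G^2)$. The block keeps a subspace $V$, initially spanned by $\bar x$. It measures $B$ on each new orthonormal basis vector of $V$. This gives a matrix $\tilde B$ whose rows lie in $V$ and are within $\omega$ of the projections $P_VB_j$. The accuracy $\omega$ is fixed in Appendix~\ref{app:block}. An iteration has three steps.
\begin{enumerate}
\item Add $h$ and $B^\top p$ to $V$. Let $z$ minimize $Q$ over $V$, with $\tilde B$ in place of $B$. Set $q=\sigma(\psi(y)+r+\alpha\tilde B(z-w))$ and $e=(I-P_V)B^\top q$.
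\item Let $v=e/\|e\|$, or $v=0$ if $e=0$. Measure $\hat b$ with $\|\hat b-Bv\|_\infty\le\omega$. Set $u_j=[|\hat b_j|-\omega]_+^2/\bar G^2$ and $r^+=r-\tau u$. Add $v$ and $g$ to $V$.
\item With $\kappa=2\ip pu+\chi(p,q)$, take $\gamma=1$ if $\kappa\le2\vartheta$, and $\gamma=\vartheta/\kappa$ otherwise.
\end{enumerate}
Learning the matrix in the directions where its model fails is an idea from \cite{KOS}. We account for this learning differently, by lowering the offset of a row as the row is learned. The offsets resemble the correction terms of \cite{SL}, and damping by $\gamma$ follows \cite{CHJJS}.

\section{Theoretical Analysis}\label{sec:theory}

We first show that the anchor Jacobian is accurate on the rows that carry weight. We then prove a descent inequality for one iteration, and finally add up the blocks.

\subsection{Assumptions}\label{sec:assume}
\begin{assumption}[Convexity and smoothness]\label{as:1}
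The functions $f_0,\dots,f_m$ are convex on $\R^n$. The functions $f_0$ and $f_0+f_i$, $1\le i\le m$, have $L$-Lipschitz gradients on $\R^n$.
\end{assumption}
\begin{assumption}[Saddle point]\label{as:2}
The Lagrangian has a saddle point $(x^\star,\lambda^\star)$ with $\|x^\star\|\le R$ and $\|\lambda^\star\|_1\le1/2$.
\end{assumption}
\begin{assumption}[Constraint gradients]\label{as:3}
We have $\|\nabla f_i(x)\|\le G$ for $1\le i\le m$ and $\|x\|\le2R$.
\end{assumption}

The value $1/2$ is a normalization: if $\|\lambda^\star\|_1\le\Lambda$, multiply the constraints by $2\Lambda$. We record three consequences of the assumptions.

First, $f_0(x)\ge P^\star-\frac12\|[f(x)]_+\|_\infty$ for all $x$. Hence $\min F=F(x^\star)=P^\star$, and any $x$ with $F(x)-P^\star\le\eps/2$ is an $\eps$-solution.

Second, stationarity gives $\|\nabla\varphi_i(x^\star)\|\le3G/2$. Hence $F(0)-P^\star\le2GR+LR^2$, and the first anchor is valid.

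Third, $\cL(\cdot,\lambda^\star)$ is $L$-smooth, has minimum $P^\star$, and is at most $F$. At a valid anchor, its gradient therefore has norm at most $\sqrt{2L\Delta}$, which gives $\|B_j\|\le\bar G$ for all $j$.

We also use the standard inequality for convex $\bar L$-smooth functions, which include all $\psi_j$:
\begin{equation}\label{eq:coco}
\|\nabla\varphi(u)-\nabla\varphi(v)\|^2\le2\bar L\,\cD_\varphi(u,v).
\end{equation}
In Lemmas~\ref{lem:stable}--\ref{lem:block}, Assumptions~\ref{as:1}--\ref{as:3} hold and $\bar x$ is valid for some $\Delta>\eps/2$.

\subsection{Stability of the Anchor Jacobian}
Let $E_j(u)=\nabla\psi_j(u)-B_j$ and $\Gamma(q,u)=\sum_jq_j\|E_j(u)\|^2$.

\begin{lemma}[Weighted Jacobian error]\label{lem:stable}
Let $\|u\|\le4R$, $d\in\R^n$, $\|o\|_\infty\le2\tau$ and $v=\psi(u)+Bd+o$. Then
\[
\Gamma(\sigma(v),u)\le16\bar L\,(\lse(v)+\Delta).
\]
\end{lemma}
The proof is in Appendix~\ref{app:stable}. Smoothness alone bounds the error of a row by $O(\bar LR)$. The lemma improves this to $O(\sqrt{\bar L\Delta})$ in mean square, whenever the smoothed value is $O(\Delta)$. An accelerated method can absorb an error of this size.

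\subsection{Block Convergence}
Let $v^\star=\Delta-F(\bar x)+P^\star\in[0,\Delta]$ and $U=v^\star+\Delta/4$. By convexity and $t_k\ge1$, the bracket in \eqref{eq:psi} is at most $v^\star$ at $u=x^\star$. Hence, for all $r\in[0,\tau]^M$,
\begin{equation}\label{eq:values}
\Psi_r\ge0,\qquad \Psi_r(x^\star)\le U,\qquad \Psi_r(\bar x)\le5\Delta/4 .
\end{equation}
We follow the potential
\[
\Phi=a\,(\Psi_r(x)-U)+\frac{\|w-x^\star\|^2}{2\eta}.
\]

\begin{lemma}[Descent]\label{lem:descent}
Suppose that $\|x\|\le3R$, $\|w\|\le R$, $\Psi_r(x)\le4\Delta$ and $N\le a<8N$. For every admissible step, every $\gamma\in(0,1]$ and all $0\le r^+\le r\le\tau\mathbf 1$,
\[
\Phi^+\le\Phi+42\gamma N\delta-\frac{\gamma\|z-w\|^2}{4\eta}-\mathcal G,
\]
where
\begin{equation}\label{eq:gain}
\mathcal G=\frac{\gamma N\tau}{4}\chi(p,q)+(1-\gamma)N\big[\Psi_r(x)-\Psi_{r^+}(x)\big]-\gamma^2\eta\|e\|^2 .
\end{equation}
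\end{lemma}

\begin{lemma}[Contraction]\label{lem:block}
In each mode, the block stops after at most $CN$ iterations and returns an anchor that is valid for $3\Delta/4$. In sketch mode, validity holds with probability at least $1-2e^{-10\ell}$.
\end{lemma}
The proofs are in Appendices~\ref{app:descent} and~\ref{app:block}. The norm of $B$ does not appear in Lemma~\ref{lem:descent}. It affects only the cost of finding a step with $\mathcal G\ge0$, which is why the terms in $L$ and $G$ add.

\subsection{Network Convergence}
\begin{theorem}[Sufficient depth]\label{thm:upper}
For all $n,m,W\ge1$ and $\eps>0$, the following networks of width $W$ exist.
\begin{enumerate}
\item A deterministic network of depth at most $C\ell^3D_{\rm det}$ that returns an $\eps$-solution of every problem satisfying Assumptions~\ref{as:1}--\ref{as:3}.
\item A randomized network of depth at most $C\ell^3D_{\rm rand}$ that returns an $\eps$-solution of each such problem with probability at least $0.9$.
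\end{enumerate}
\end{theorem}

The analysis in \cite{HR} assumes a strongly convex objective. In that case the depths improve.

\begin{corollary}\label{cor:sc}
If, in addition, $f_0$ is $\mu$-strongly convex for a known $\mu>0$, then Theorem~\ref{thm:upper} holds with $R$ replaced by $\sqrt{\eps/\mu}$ in \eqref{eq:det} and \eqref{eq:rand}, and with $\ell$ unchanged.
\end{corollary}
Both are proved in Appendix~\ref{app:upper}. At width one, the corollary gives depth $\widetilde O(\sqrt{L/\mu}+(G^2/(\mu\eps))^{1/3})$, compared with the $\eps^{-1/2}$ rate of primal-dual methods \cite{HA}.

\section{Quadratic Programs with Linear Constraints}\label{sec:qp}

We now specialize \eqref{eq:problem} to $f_0(x)=\frac12x^\top Px+q^\top x$, up to an additive constant, with $P\succeq0$ and $f(x)=Ax-b$. This class is already as hard as the general one.

\subsection{Necessary Depth}
Against a wide randomized network, we need a linear system that takes many rounds to solve although its size is only a constant times the total number of queries. A larger system would spread the residual over more constraints and weaken the bound on the largest violation.

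\begin{lemma}[Rounds for a Gaussian system]\label{lem:gauss}
Let $T,W\ge1$ and $p=16WT$. Let $A\in\R^{p\times(p+16W)}$ have independent $\mathcal N(0,1)$ entries, and let $b$ be a fixed unit vector. Consider an adaptive, possibly randomized procedure with $T-1$ rounds, each applying $A$ and $A^\top$ to at most $W$ vectors apiece. With probability at least $0.9$, its output $x$ satisfies
\[
\|Ax-b\|\ge\frac1{127\sqrt T}.
\]
\end{lemma}
The proof, in Appendix~\ref{app:gauss}, starts from the fact that the unqueried block of $A$ remains Gaussian. Hidden blocks of this kind were used in \cite{BHSW} to bound the total number of queries; see also \cite{DEM}. To count rounds, we build a dual certificate whose expected squared norm grows by a constant per round.

\begin{theorem}[Necessary depth]\label{thm:lower}
There is a universal $c>0$ with the following property. Let $D,W\ge1$ and $n\ge64WD$.
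\begin{enumerate}
\item If $D\le cD_{\rm rand}$, there is a distribution on linearly constrained QPs satisfying Assumptions~\ref{as:1}--\ref{as:3} under which every network of depth $D$ and width $W$ fails to return an $\eps$-solution with probability at least $0.8$.
\item If $D\le cD_{\rm det}$, every deterministic network of depth $D$ and width $W$ fails on some such QP.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower}. The second part adapts the classical chain construction \cite{Nem92,OX,KS}. That parallel queries do not improve the term $\sqrt{LR^2/\eps}$ for general smooth objectives was known \cite{DG}.

\subsection{GNN-based Architectures}
The GNNs that \cite{HR} uses for QPs receive $q$ and $b$ as inputs. They see $P$ and $A$ only through the graph shift
\[
\begin{bmatrix}P&A^\top\\A&0\end{bmatrix}\begin{bmatrix}x\\\lambda\end{bmatrix}
=\begin{bmatrix}\nabla_x\cL(x,[\lambda]_+)-\nabla_x\cL(0,[-\lambda]_+)\\f(x)-f(0)\end{bmatrix}.
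\]
One query at $(0,0)$ reveals $q$ and $b$, and two queries shift one feature. Suppose that the primal and dual networks use at most $F_{\max}$ features and together perform $D$ successive shifts. They then form a network of depth $D+1$ and width $2F_{\max}$, and Theorem~\ref{thm:lower} applies for any weights and activations. Since the distribution in its first part does not depend on the network, training on that distribution does not avoid the bound.

\section{Conclusions}

For smooth convex programs in high dimension, \eqref{eq:det} and \eqref{eq:rand} give the worst-case depth of first-order unrolling at every width, up to logarithmic factors. Free update maps improve the exponent of primal-dual methods, and random channels improve the depth further by a cube root of the width. The lower bounds apply directly to trained GNNs on QPs. The upper bounds count queries only: between layers, our networks solve explicit convex problems, and we do not show that graph filters represent these maps or that training finds them. Nonconvex problems, such as the power allocation problem in \cite{HR}, are outside our results.

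\appendices

\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}
Fix $i$ and let $\tilde\varphi(u')=\cD_{\varphi_i}(\bar x+u',\bar x)$. The perspective $\pi(t)=t\,\tilde\varphi((u-\bar x)/t)$ is convex in $t>0$. Since $\tilde\varphi$ and its gradient vanish at $0$, \eqref{eq:coco} gives
\[
\pi'(t_k)=-\cD_{\tilde\varphi}\big(0,(u-\bar x)/t_k\big)\le-\frac{s_k^2\|E_{ik}(u)\|^2}{2\bar L}.
\]
Let $b=\psi(u)+Bd$. By \eqref{eq:psi}, $s_kb_{ik}-\pi(t_k)$ does not depend on $k$. For $k<K$, convexity of $\pi$ and $t_k-t_{k+1}=2^{-k-1}$ therefore give
\[
s_{k+1}b_{i,k+1}-s_kb_{ik}\ge2^{-k-2}s_k^2\|E_{ik}(u)\|^2/\bar L .
\]
Put $\bar b=\lse(v)+2\tau$. Then $\bar b\ge\max_jb_j\ge0$, because one component of $b$ is zero. Using $s_{k+1}=2^{2-k}s_k^2\ge4s_k$, we obtain
\[
\|E_{ik}(u)\|^2\le16\bar L\Big(b_{i,k+1}-\frac{s_k}{s_{k+1}}b_{ik}\Big)\le16\bar L\bar b+4\bar L(\bar b-b_{ik}).
\]
At the top level, $\|E_{iK}(u)\|^2\le(6\bar LR/s_K)^2\le\bar L\Delta$. For $q=\sigma(v)$,
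\[
\sum_jq_j(\bar b-b_j)\le4\tau+\lse(v)-\ip qv=4\tau+\tau H(q)\le\Delta .
\]
Hence $\Gamma(q,u)\le16\bar L\bar b+5\bar L\Delta$. The claim follows from $2\tau\le\Delta/2$. \qed

\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}
In this proof, the constants $C$ do not depend on $C_0$. Put
\[
d=\alpha(z-w),\qquad x'=y+d=(1-\alpha)x+\alpha z,\qquad p'=\sigma(\psi(x')+r),\qquad h'=g-B^\top q .
\]
Define the affine function $\underline\Psi(u)=\ip q{\psi(y)+r}+\tau H(q)+\ip g{u-y}$. The identity $\lse(v)=\ip qv+\tau H(q)+\tau\KL(q\|\sigma(v))$ gives
\begin{equation}\label{eq:cut}
\Psi_r(u)-\underline\Psi(u)=\tau\KL\big(q\,\|\,\sigma(\psi(u)+r)\big)+\sum_jq_j\cD_{\psi_j}(u,y)\ge0 .
\end{equation}
For any positive probability vector $\pi$ and any $u$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\sum_j\Big([\pi_j-q_j]_+\|E_j(u)\|+[q_j-\pi_j]_+\|E_j(y)\|\Big)\le\sqrt{\chi(\pi,q)\,\big(\Gamma(\pi,u)+\Gamma(q,y)\big)} .
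\end{equation}

\emph{Step 1: the Jacobian errors are small.} We claim that
\begin{equation}\label{eq:three}
\Gamma(p,x),\ \Gamma(q,y),\ \Gamma(p',x')\le C\bar L\Delta .
\end{equation}
Let $s=\lse(\psi(y)+r+Bd+\xi)\ge-\delta$ and $\rho=\|z-w\|/R$. By Lemma~\ref{lem:stable},
\[
\|h\|^2\le\Gamma(p,x)\le80\bar L\Delta,\qquad \|h'\|^2\le\Gamma(q,y)\le16\bar L(s+\Delta).
\]
The first line of \eqref{eq:adm} and $y-x=\alpha(w-x)$ give
\[
s=\underline\Psi(x)+\alpha\ip{B^\top q}{z-x}+\alpha\ip{h'}{w-x}+\ip q\xi .
\]
Substitute $B^\top q=(w-z)/\eta-h+e-\zeta$. We have $\ip e{z-x}=0$, $\|w-x\|\le4R$, and
\[
2\ip{w-z}{z-x}\le\|w-x\|^2-\|z-w\|^2,\qquad \frac\Delta9\le\frac{\alpha R^2}\eta\le\Delta,\qquad \alpha R\sqrt{\bar L}\le\sqrt\Delta .
\]
Together with $\underline\Psi(x)\le4\Delta$, these yield
\[
s+\frac{\Delta\rho^2}{18}\le13\Delta+10\Delta(\rho+4)+16\sqrt{\Delta(s+\Delta)} .
\]
Thus $s\le C\Delta$ and $\rho\le C$. Since $N\ge C_0$, we get $\|x'\|\le3R+CR/N\le4R$ for large $C_0$.

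Let $\epsilon=\psi(x')-\psi(y)-Bd$. By convexity,
\begin{equation}\label{eq:sandwich}
\ip{E_j(y)}d\le\epsilon_j\le\ip{E_j(x')}d .
\end{equation}
Convexity of $\lse$ and Lemma~\ref{lem:stable} now give
\[
\Psi_r(x')\le s+\ip{p'}{\epsilon-\xi}\le s+\delta+\|d\|\sqrt{\Gamma(p',x')}\le C\Delta+C\sqrt{\Delta(\Psi_r(x')+\Delta)} .
\]
Hence $\Psi_r(x')\le C\Delta$, and \eqref{eq:three} follows.

\emph{Step 2: the value at $x'$.} Let $\Sigma=\KL(q\|p')+\KL(p'\|q)$, which is at least $\chi(p',q)$ by \eqref{eq:chi}. From \eqref{eq:cs}--\eqref{eq:sandwich},
\[
\tau\Sigma=\ip{p'-q}{\epsilon-\xi}\le\|d\|\sqrt{C\bar L\Delta\Sigma}+2\delta .
\]
So $\tau\Sigma\le C\bar L\Delta\|d\|^2/\tau+4\delta$. By \eqref{eq:cut} and smoothness, $\Psi_r(x')-\underline\Psi(x')$ satisfies a bound of the same form. Our parameters satisfy
\begin{equation}\label{eq:par}
\eta\bar L\Delta/\tau\le N/C_0^2 .
\end{equation}
Let $\mathcal E=\Psi_r(x)-\underline\Psi(x)$. We have $(a+1)\underline\Psi(x')=a\underline\Psi(x)+\underline\Psi(z)$ and $\underline\Psi(x^\star)\le U$. Hence, for large $C_0$,
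\begin{equation}\label{eq:full}
(a+1)\Psi_r(x')\le a\Psi_r(x)-a\mathcal E+U+\ip g{z-x^\star}+\frac{\|z-w\|^2}{8\eta}+36N\delta .
\end{equation}

\emph{Step 3: the error of $h$.} Write
\[
h'-h=\sum_j\Big(\min\{p_j,q_j\}\,(E_j(y)-E_j(x))+[q_j-p_j]_+E_j(y)-[p_j-q_j]_+E_j(x)\Big).
\]
Bound the first terms by \eqref{eq:coco} and the others by \eqref{eq:cs}. With \eqref{eq:chi}, \eqref{eq:cut} and \eqref{eq:three}, this gives $\|h'-h\|^2\le C\bar L\Delta\,\mathcal E/\tau$. By \eqref{eq:par}, the vector $\nu=h'-h-\zeta$ satisfies, for large $C_0$,
\begin{equation}\label{eq:nu}
3\eta\|\nu\|^2\le N\mathcal E/2+6N\delta .
\end{equation}

\emph{Step 4: the update.} Let $\tilde g=(w-z)/\eta$. Then $g=\tilde g+e+\nu$ and $e\perp\tilde g$. Since the projection is nonexpansive,
\begin{align}
\gamma\ip g{z-x^\star}+\frac{\|w^+-x^\star\|^2-\|w-x^\star\|^2}{2\eta}
&\le-\gamma\eta\ip g{\tilde g}+\frac{\gamma^2\eta}2\|g\|^2\nonumber\\
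&\le-\frac{\gamma\eta}2\|\tilde g\|^2+\gamma\eta\|\nu\|\|\tilde g\|+\gamma^2\eta(\|e\|^2+\|\nu\|^2)\nonumber\\
&\le-\frac{3\gamma}{8\eta}\|z-w\|^2+3\gamma\eta\|\nu\|^2+\gamma^2\eta\|e\|^2 .\label{eq:w}
\end{align}
Finally, $a^+x^+=(1-\gamma)ax+\gamma(a+1)x'$ and $\Psi_{r^+}\le\Psi_r$. By convexity,
\[
a^+\Psi_{r^+}(x^+)\le(1-\gamma)a\Psi_{r^+}(x)+\gamma(a+1)\Psi_r(x').
\]
Insert \eqref{eq:full}--\eqref{eq:w}, and use $a\ge N$ and $\mathcal E\ge\tau\chi(p,q)/2$. \qed

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}
\emph{Common argument.} We show below that each mode produces admissible steps with $\mathcal G\ge0$ and $r^+\ge0$, as long as the hypotheses of Lemma~\ref{lem:descent} hold. These hypotheses hold initially, and we check that they persist.

By \eqref{eq:values}, the initial potential is at most $3N\Delta/2$. Since $a\le9N$ throughout, we always have $\Phi\ge-12N\Delta$. The terms $42\gamma N\delta$ sum to at most $336N^2\delta\le N\Delta/2$. After any number of iterations, therefore,
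\begin{equation}\label{eq:sum}
\Phi\le2N\Delta,\qquad \sum\mathcal G\le14N\Delta,\qquad \sum\gamma\|z-w\|^2\le56R^2 .
\end{equation}
The first bound gives $\Psi_r(x)\le U+2N\Delta/a\le4\Delta$. Put $a'=\sum\gamma=a-N$. From $ax=N\bar x+\sum\gamma z$, $\|w\|\le R$ and the third bound,
\[
\|x\|\le2R+R\,\big(\sqrt{56a'}-a'\big)/a .
\]
For $N\ge14$, this is at most $3R$ always and at most $2R$ at termination. So the hypotheses persist.

At termination, $\max_j\psi_j(x)\le\Psi_r(x)\le v^\star+\Delta/2$. Since $t_0=2$ and $s_0=1$,
\[
\psi_{i0}(x)\ge2\varphi_i\big(\tfrac{x+\bar x}2\big)-2F(\bar x)+\Delta .
\]
Hence $F(\frac{x+\bar x}2)-P^\star\le\frac12(F(\bar x)-P^\star)+\Delta/4\le3\Delta/4$, and the new anchor is valid. There are at most $8N$ iterations with $\gamma=1$.

\emph{Full mode.} The condition $\nabla Q(z)=0$ is \eqref{eq:adm} with $\xi$, $\zeta$ and $e$ equal to zero. Clearly $\mathcal G\ge0$.

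\emph{Sketch mode.} We use the matrix deviation inequality \cite{LMPV}. For a bounded symmetric set $\mathcal T\subset\R^n$ and a standard Gaussian vector $Z$, with probability at least $1-2e^{-t^2}$,
\[
\sup_{v\in\mathcal T}\big|\|S^\top v\|-\|v\|\big|\le\frac C{\sqrt{n_s}}\Big(\E\sup_{v\in\mathcal T}\ip Zv+t\sup_{v\in\mathcal T}\|v\|\Big).
\]
Take $\mathcal T=\operatorname{conv}\{\pm B_j\}$ and $t^2=10\ell$. The expectation is at most $\bar G\sqrt{2\log(2M)}$, and $\log M\le C\ell$. Including the measurement error of $Y$, we get
\[
\big|\|Y^\top u\|-\|B^\top u\|\big|\le\theta\|u\|_1\quad\text{for all }u\in\R^M,\qquad \theta=C\bar G\sqrt{\ell/n_s}.
\]
We have $\beta\le R^2/(N^2\Delta)$ and $\tau\ge c\Delta/\ell$, so $\beta\theta^2\le\tau/2$ for large $C_1$. For $u=q'-q$,
\[
\cD_J(q',q)=\frac\beta2\|B^\top u\|^2+\tau\KL(q'\|q),\qquad \cD_\Omega(q',q)=\beta\|Y^\top u\|^2+2\tau\KL(q'\|q).
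\]
Pinsker's inequality $\|u\|_1^2\le2\KL(q'\|q)$ then gives $\cD_J\le\cD_\Omega\le4\cD_J$.

Let $q^\circ$ minimize $J$, and let the gradients in \eqref{eq:md} be measured with $\ell_\infty$ error at most $\delta'$. The optimality condition of \eqref{eq:md} gives
\begin{align*}
0\le J(q_{t+1})-J(q^\circ)&=\ip{\nabla J(q_t)}{q_{t+1}-q^\circ}+\cD_J(q_{t+1},q_t)-\cD_J(q^\circ,q_t)\\
&\le\tfrac34\cD_\Omega(q^\circ,q_t)-\cD_\Omega(q^\circ,q_{t+1})+2\delta' .
\end{align*}
Since $\cD_\Omega(q^\circ,q_0)\le8\beta\bar G^2+\Delta$, it follows that
\[
\frac\beta2\|B^\top(q_t-q^\circ)\|^2\le(3/4)^t(8\beta\bar G^2+\Delta)+8\delta' .
\]
The minimizer satisfies $q^\circ=\sigma(\psi(y)+r-\beta B(B^\top q^\circ+h))$, and $\sigma$ is $1/\tau$-Lipschitz from $\ell_\infty$ to $\ell_1$. The error in \eqref{eq:adm} is $\zeta=B^\top(q_t-q)$, so
\[
\|\zeta\|\le(1+\beta\bar G^2/\tau)\,\|B^\top(q_t-q^\circ)\|+\bar G\|\xi\|_\infty/\tau .
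\]
The measurement errors $\delta'$ and $\|\xi\|_\infty$ can be made as small as we wish at no cost. Moreover, $\beta\ge R^2/(9N^2\Delta)$, and the numbers $N$, $\bar GR/\tau$ and $\Delta/\tau$ are at most $e^{C\ell}$. Hence the step is admissible after $\lceil C_2\ell\rceil$ inner steps, for large $C_2$. Since $e=0$, we have $\mathcal G\ge0$.

\emph{Subspace mode.} By \eqref{eq:update}, $x$ and $w$ stay in $V$, so $e$ is orthogonal to $x$, $w$ and $z$. Optimality over $V$ gives $z=w-\eta(\tilde B^\top q+h)$. Thus the equations in \eqref{eq:adm} hold with
\[
\|\zeta\|\le\omega,\qquad \|\xi\|_\infty\le\omega\|z-w\|\le\omega\eta(\bar G+\omega+5\bar LR).
\]
Fix $\omega$ so small that the step is admissible and $8\omega^2\le\bar G^2\vartheta$. The successive nonzero vectors $v$ are orthonormal, and $u_j\le\ip{B_j}v^2/\bar G^2$. So the values $u_j$ sum to at most one over the block, and $r^+\ge0$.

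Write $\chi=\chi(p,q)$. Since $B^\top p\in V$ when $e$ is formed, $\|e\|=\ip{q-p}{Bv}$. We also have
\[
\ip{B_j}v^2\le2\bar G^2u_j+8\omega^2,\qquad \max\{p_j,q_j\}\le2p_j+\frac{(p_j-q_j)^2}{\max\{p_j,q_j\}} .
\]
The Cauchy--Schwarz inequality therefore gives
\[
\eta\|e\|^2\le\eta\chi\sum_j\max\{p_j,q_j\}\ip{B_j}v^2\le2\eta\bar G^2\chi(\kappa+\vartheta)=\frac{N\tau\chi(\kappa+\vartheta)}{16\vartheta}.
\]
Since $0\le u_j\le1$, lowering the offsets gains
\[
\Psi_r(x)-\Psi_{r^+}(x)=-\tau\log\sum_jp_j\exp(-u_j)\ge\tau\ip pu/2 .
\]
If $\kappa\le2\vartheta$, then $\gamma=1$ and \eqref{eq:gain} gives $\mathcal G\ge N\tau\chi/16\ge0$. Otherwise $\gamma=\vartheta/\kappa<1/2$, and
\[
\mathcal G\ge\frac{\gamma N\tau\chi}8+\frac{N\tau\ip pu}4\ge\frac{N\tau\gamma\kappa}8=\frac{N\tau\vartheta}8 .
\]
By \eqref{eq:sum}, the number of iterations with $\gamma<1$ is at most
\[
\frac{112\Delta}{\tau\vartheta}=\frac{3584\,\bar G^2R^2}{N^2\tau^2}\le3584N .
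\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:sc}}\label{app:upper}
There are at most $10\ell$ blocks. In each, $\Delta>\eps/2$, $K\le C\ell$ and $\tau\ge c\Delta/\ell$. An iteration makes at most $C\ell$ queries, which we place in separate layers. Since $\bar LR^2\ge\Delta$,
\[
(\bar GR/\Delta)^{2/3}\le C(GR/\Delta)^{2/3}+C\sqrt{\bar LR^2/\Delta}.
\]
Let $D_0=1+\sqrt{LR^2/\eps}$. By Lemma~\ref{lem:block}, the depth of a block is at most $C\ell^2$ times
\[
D_0+m/W,\qquad D_0+(GR/\eps)^{2/3}W^{-1/3},\qquad D_0+(GR/\eps)^{2/3}
\]
in the full, sketch and subspace modes, respectively. The deterministic network uses the better of the first and third modes. The randomized network uses the better of the first and second, with a fresh sketch in each block. It fails with probability at most $20\ell e^{-10\ell}<0.1$. The last anchor has $F-P^\star\le\eps/2$ and is an $\eps$-solution.

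For the corollary, $F$ is $\mu$-strongly convex, so $\|\bar x-x^\star\|\le R_\Delta:=\sqrt{2\Delta/\mu}$. Once $R_\Delta<R$, run each block with the origin moved to its anchor and with $R_\Delta$ in place of $R$. A block uses Assumption~\ref{as:3} only through $\|B_j\|\le\bar G$. This still holds, because $\|\bar x\|\le R+R_\Delta\le2R$ in the original coordinates. Every block now has squared radius at most $2\Delta/\mu$. Thus $LR^2/\Delta$ becomes at most $2L/\mu$, and $GR/\Delta$ becomes at most $2G/\sqrt{\mu\eps}$. \qed

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}
The notation of this appendix is local. We use the inverse Wishart mean: for a standard Gaussian $X\in\R^{i\times j}$ with $j\ge i$,
\begin{equation}\label{eq:wishart}
\E(XX^\top)^{-1}=I/(j-i-1),
\end{equation}
where the mean is infinite if $j\le i+1$.

Fix the seed, and add a $T$-th round in which $A$ is applied to the output. We reveal slightly more than the procedure asks. At the start of a round, $A^\top$ is known on a subspace $U$, and $A$ is known on a subspace $V\supseteq A^\top U$. Initially both are zero. Then $A$ maps $V^\perp$ into $U^\perp$. Given the past, this restriction $\tilde A$ is a standard Gaussian matrix, by the usual conditioning of a Gaussian on adaptively chosen linear measurements.

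Let $\Pi$ be the projector onto $U^\perp$. Let $U_1$ be the span of the new queries to $A^\top$, projected by $\Pi$, and reveal $A^\top$ on $U_1$. Let $V_1$ be spanned by $\tilde A^\top U_1$ and the new queries to $A$, projected onto $V^\perp$, and reveal $A$ on $V_1$. The new subspaces $U+U_1$ and $V+V_1$ satisfy the same inclusion, with $\dim U_1\le W$ and $\dim V_1\le2W$.

Put $Y=(AV)^\perp$ and $d=\dim Y$. Then
\[
d\ge p-\dim V\ge14WT,\qquad \dim V^\perp\le d+16W .
\]
For $y\in Y$, we have $A^\top y=\tilde A^\top\Pi y$. Almost surely $A^\top$ is injective, so $\Pi$ is injective on $Y$. Let $J:\Pi Y\to Y$ be its inverse.

\emph{Step 1: the size of $J$.} Let $X$ be the block of $\tilde A$ with rows in $\Pi Y$. The compression of $AA^\top$ to $Y$ has inverse $J(XX^\top)^{-1}J^\top$. By interlacing, the trace of this inverse is at most $\tr(AA^\top)^{-1}$. Taking conditional expectations and using \eqref{eq:wishart},
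\[
\|J\|_F^2\le(16W-1)\,\E\big[\tr(AA^\top)^{-1}\mid\text{past}\big].
\]
The right side is a nonnegative martingale with mean $p$. By Doob's inequality, with probability at least $0.95$, we have $\|J\|_F^2\le20p$ in every round.

\emph{Step 2: a certificate.} We maintain a vector $u\in Y$, determined by the past, with $\ip bu=1$. Initially $u=b$. In a round, write $\Pi u=u_1+u_2$ with $u_1\in U_1$ and $u_2\perp U_1$. Set
\[
Z=\Pi(Y\cap b^\perp)\cap(U_1+\R u_2)^\perp,\qquad g=P_{V_1}\tilde A^\top\Pi u,\qquad \hat A=P_Z\tilde A|_{V_1}.
\]
Then $\dim Z\ge d-W-2\ge p/2$. Define
\[
z=-\hat A(\hat A^\top\hat A)^{-1}g\in Z,\qquad u^+=u+Jz .
\]
We have $\ip b{u^+}=1$ and $P_{V_1}A^\top u^+=g+\hat A^\top z=0$. So $u^+$ lies in the new space $Y$, and it is determined by what has been revealed.

The rows of $\tilde A$ along $U_1+\R u_2$ determine $V_1$ and $g$. Given these rows, $\hat A$ is standard Gaussian. Hence $z$ is rotation invariant in $Z$, and \eqref{eq:wishart} bounds its mean square by $\|g\|^2/(d-6W)$. Moreover, $\tilde A^\top u_1\in V_1$, while $\tilde A^\top u_2$ is independent of $V_1$ and of $\tilde A^\top u_1$. Conditionally on the past, therefore,
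\[
\E\|z\|^2\le\frac{(d+16W)\|u_1\|^2+2W\|u_2\|^2}{d-6W}.
\]
Let $\phi=\|\Pi u\|^2$. Its next value is $\phi^+=\|u_2\|^2+\|z\|^2$. Again conditionally on the past,
\[
\E\phi^+\le\frac{d+16W}{d-6W}\,\phi\le\Big(1+\frac3T\Big)\phi,\qquad
\E\|u^+\|^2\le\|u\|^2+\frac{2\|J\|_F^2}{p}\,\E\phi^+ .
\]

\emph{Step 3: conclusion.} The first recursion gives $\E\phi\le e^3$ in all $T$ rounds. Stop updating $u$ when $\|J\|_F^2$ first exceeds $20p$. By the second recursion, the stopped vector has $\E\|u\|^2\le1+40e^3T\le805T$. By Markov's inequality and Step 1, with probability at least $0.9$ no stop occurs and the final vector has $\|u\|\le127\sqrt T$. The output lies in the final $V$, so $\ip u{b-Ax}=1$. The Cauchy--Schwarz inequality completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Take $c<1/3$. Since $D\ge1$, the square-root term or the minimum in \eqref{eq:rand}, respectively \eqref{eq:det}, is at least $D/(3c)$. We give an instance for each case, padded with unused variables and zero constraints. Each instance has $P^\star=0$ and a saddle point with $\lambda^\star=0$.

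\emph{Random instances.} Take $A$ and $b$ as in Lemma~\ref{lem:gauss}, and let $x^\circ=A^\top(AA^\top)^{-1}b$. By \eqref{eq:wishart}, $\E\|x^\circ\|^2=1/(16W-1)$, so $\|x^\circ\|\le1/\sqrt W$ with probability at least $14/15$. The Gaussian tail bound for the spectral norm gives $\|A\|\le4\sqrt p$ with probability at least $0.99$. Condition on these two events. The conclusion of Lemma~\ref{lem:gauss} still has probability at least $0.8$. With $b'=R\sqrt W\,b$, the system $Ax=b'$ has a solution of norm at most $R$.

For the square-root term, take $f_0(x)=\frac L{32p}\|Ax-b'\|^2$ and $f=0$. This objective is $L$-smooth. One layer is simulated by two rounds, so take $T=2D+1$. The instance has $16W(T+1)\le64WD$ variables. With probability at least $0.8$, the output satisfies
\[
f_0(x)-P^\star\ge\frac{LR^2}{512\cdot127^2\,T^2}.
\]
This exceeds $\eps$ if $D\le3c\sqrt{LR^2/\eps}$ and $c$ is small.

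For the minimum in \eqref{eq:rand}, take $f_0=0$ and the $2p$ constraints $\pm\frac G{4\sqrt p}(Ax-b')\le0$. Their gradients have norm at most $G$. One layer is simulated by one round, so take $T=D+1$. If $D\le3cm/W$ and $c$ is small, then $2p\le m$. With probability at least $0.8$, the largest violation is at least
\[
\frac{G}{4p}\|Ax-b'\|\ge\frac{GR}{8128\sqrt W\,T^{3/2}}.
\]
This exceeds $\eps$ if $D\le3c(GR/\eps)^{2/3}W^{-1/3}$ and $c$ is small. The first part follows.

\emph{Deterministic networks.} It remains to treat the minimum in \eqref{eq:det}. Put $T=D+1$ and $p=4WT$. Every subspace of $\R^p$ of codimension at most $p/2$ contains a \emph{flat} unit vector, meaning one with $\|u\|_\infty\le\sqrt{2/p}$. Indeed, a vertex of its intersection with $[-1,1]^p$ has at least $p/2$ coordinates equal to $\pm1$.

We construct orthonormal flat vectors $u_1,\dots,u_T\in\R^p$ and orthonormal vectors $v_1,\dots,v_T\in\R^n$. With $v_0=0$, set
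\[
A=\sum_{j=1}^Tu_j(v_j-v_{j-1})^\top,\qquad b'=\frac R{\sqrt T}\,u_1 .
\]
The instance has $f_0=0$ and the constraints $\pm G\sqrt{p/(8T)}\,(Ax-b')\le0$. The rows of $A$ have norm at most $\sqrt{8T/p}$, and $x^\star=\frac R{\sqrt T}\sum_jv_j$ is feasible with norm $R$. So the assumptions hold.

Fix any flat $u_1$. After seeing the queries of layer $t\le D$, choose $v_t$ orthogonal to the earlier $v_j$ and to all vectors submitted to $A$ so far. Choose a flat $u_{t+1}$ orthogonal to the earlier $u_j$ and to all vectors submitted to $A^\top$ so far. Each choice has at most $(W+1)D\le p/2$ linear conditions. Later vectors will also be orthogonal to these queries. The answers of layer $t$ therefore involve only the terms $j\le t$ of $A$, and agree with the final matrix.

Finally, choose $v_T$ in the same way and also orthogonal to the output $x$. For $u=\sum_ju_j$, we have $A^\top u=v_T$, so $\ip u{b'-Ax}=R/\sqrt T$. Hence $\|Ax-b'\|\ge R/T$, and the largest violation is at least
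\[
G\sqrt{\frac p{8T}}\cdot\frac R{T\sqrt p}=\frac{GR}{\sqrt8\,T^{3/2}}.
\]
If $D\le3c\min\{m/W,(GR/\eps)^{2/3}\}$ and $c$ is small, then $2p\le m$ and this violation exceeds $\eps$. \qed

\begin{thebibliography}{99}
\bibitem{GL} K. Gregor and Y. LeCun, ``Learning fast approximations of sparse coding,'' in \emph{Proc. ICML}, 2010.
\bibitem{MLE} V. Monga, Y. Li, and Y. C. Eldar, ``Algorithm unrolling: Interpretable, efficient deep learning for signal and image processing,'' \emph{IEEE Signal Process. Mag.}, vol. 38, no. 2, 2021.
\bibitem{HR} S. Hadou and A. Ribeiro, ``Unrolled neural networks for constrained optimization,'' arXiv:2601.17274, 2026.
\bibitem{Nes} Y. Nesterov, ``Smooth minimization of non-smooth functions,'' \emph{Math. Program.}, vol. 103, 2005.
\bibitem{Nem} A. Nemirovski, ``Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems,'' \emph{SIAM J. Optim.}, vol. 15, 2004.
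\bibitem{HA} E. Y. Hamedani and N. S. Aybat, ``A primal-dual algorithm with line search for general convex-concave saddle point problems,'' \emph{SIAM J. Optim.}, vol. 31, 2021.
\bibitem{KOS} I. Karmarkar, L. O'Carroll, and A. Sidford, ``Solving matrix games with near-optimal matvec complexity,'' arXiv:2601.02347, 2026.
\bibitem{KS} G. Kornowski and O. Shamir, ``The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria,'' in \emph{Proc. COLT}, 2025.
\bibitem{CJJS} Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, ``Thinking inside the ball: Near-optimal minimization of the maximal loss,'' in \emph{Proc. COLT}, 2021.
\bibitem{ZL} Z. Zhang and G. Lan, ``Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization,'' arXiv:2210.05807.
\bibitem{Xu} Y. Xu, ``First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems,'' arXiv:2010.02282.
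\bibitem{FG} I. Fomin and A. V. Gasnikov, ``Saddle-point problems with a low-dimensional block do not need accurate inner solves,'' arXiv:2609.32441, 2026.
\bibitem{OX} Y. Ouyang and Y. Xu, ``Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems,'' \emph{Math. Program.}, vol. 185, 2021.
\bibitem{JZ} R. Johnson and T. Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{Proc. NeurIPS}, 2013.
\bibitem{Ren} J. Renegar, ``\,`Efficient' subgradient methods for general convex optimization,'' \emph{SIAM J. Optim.}, vol. 26, 2016.
\bibitem{PW} M. Pilanci and M. J. Wainwright, ``Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016.
\bibitem{LFN} H. Lu, R. M. Freund, and Y. Nesterov, ``Relatively smooth convex optimization by first-order methods, and applications,'' \emph{SIAM J. Optim.}, vol. 28, 2018.
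\bibitem{SL} J. Steinhardt and P. Liang, ``Adaptivity and optimism: An improved exponentiated gradient algorithm,'' in \emph{Proc. ICML}, 2014.
\bibitem{CHJJS} Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, and A. Sidford, ``Optimal and adaptive Monteiro--Svaiter acceleration,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, ``The gradient complexity of linear regression,'' in \emph{Proc. COLT}, 2020.
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, ``The matrix-vector complexity of $Ax=b$,'' arXiv:2602.04842, 2026.
\bibitem{Nem92} A. S. Nemirovsky, ``Information-based complexity of linear operator equations,'' \emph{J. Complexity}, vol. 8, 1992.
\bibitem{DG} J. Diakonikolas and C. Guzm\'an, ``Lower bounds for parallel and randomized convex optimization,'' arXiv:1811.01903.
\bibitem{LMPV} C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, ``A simple tool for bounding the deviation of random matrices on geometric sets,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol. 2169, Springer, 2017.
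\end{thebibliography}

\end{document}
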